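\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{How parsimonious is Wiener-chaos noise?\\ Entropy and minimax rates in every fixed degree $d\geq 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We determine the size, as a statistical model, of the set of laws of centered, unit-variance, real polynomials of degree at most $d$ in arbitrarily many Gaussian variables. For each fixed $d\geq3$, its total-variation metric entropy at accuracy $\eps$ is $\exp(\Theta(\sqrt{\log(1/\eps)}))$, and the minimax total-variation risk for $n$ independent observations is $n^{-1/2}\exp(\Theta(\sqrt{\log n}))$. The lower bounds already hold on the third Wiener chaos, whereas the entropy of the second chaos is $O(\log^3(1/\eps))$. The upper bounds come from a dimension-free count of the places where a chaos density is rough at a given scale. We apply them to calibrate stationary AR(1) processes, with parameters in bounded ranges, driven by chaos noise of unknown law.
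\medskip

\noindent\textbf{Key words}: Wiener chaos; metric entropy; minimax estimation; critical values; time series

\section{Introduction}

A family of noise distributions is useful in time-series modeling if it is rich enough to describe the data and small enough to be learned from them. Douissi, Es-Sebaiy, Alshahrani and Viens \cite{DEAV} proposed the second Wiener chaos as such a family. It contains the centered chi-squared, exponential, product-normal and Gumbel laws, and it is stable under linear filtering. They argue that the resulting models are parsimonious. Yet a second-chaos law depends on an infinite sequence of coefficients, and their estimator is built for a single known coefficient. In higher chaoses the sequence becomes a tensor with no normal form.

This paper asks how many parameters chaos noise effectively has at a given accuracy, and how fast its law can be learned. The answer changes between degrees two and three. After that, only the constants in it can change.

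\subsection{Laws of Gaussian polynomials: earlier work}

Much is known qualitatively. In bounded degree, convergence in law to a non-constant limit implies convergence in total variation \cite{NPo}, and the limit is again the law of a Gaussian polynomial \cite{HMP}; see also the regularity lemma in \cite{J}. The standardized laws of degree at most $d$ thus form a compact set. Kosov \cite{Ko} proved that their densities have smoothness $1/d$ in $L^1$, uniformly in the dimension. That order cannot be improved, and by itself it only bounds the entropy by a power of $1/\eps$. Kane \cite{Ka} approximates any Gaussian polynomial by a function of boundedly many anticoncentrated ones, with Ackermann-type bounds. Ghazi, Kamath and Raghavendra \cite{GKR} reduce the number of variables by a random projection.

On the statistical side, Chen, Li, Li and Zhang \cite{CLLZ} give efficient algorithms for certain smoothed, high-dimensional polynomial images of Gaussian vectors. They also show that recovering the coefficients of a single quadratic can require exponentially many observations. We therefore estimate the law itself. A model for this point of view is the work of Daskalakis and Papadimitriou \cite{DP} on sums of independent indicators. We are not aware of an earlier determination of the order of the entropy, or of the minimax risk, in any degree $d\geq3$.

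\subsection{Chaos noise of unknown law}

Let $\cL_d$ be the set of laws of real random variables with mean zero and variance one in the sum of the Wiener chaoses of orders at most $d$. Our main result, Theorem \ref{main}, states that for $d\geq3$ and large $n$,
\[
n^{-1/2}e^{c\sqrt{\log n}}\leq \inf_{\hat\mu}\sup_{\mu\in\cL_d}\E\, d_{TV}(\hat\mu,\mu)\leq n^{-1/2}e^{C\sqrt{\log n}}.
\]
Here $\hat\mu$ is based on $n$ independent observations, and $c,C>0$ depend only on $d$. The entropy of $\cL_d$ obeys corresponding bounds. No assumption is made on the number of Gaussian variables or on the Malliavin derivative.

The square root has a simple origin. The density of a cubic in $O(m)$ variables can have $2^m$ singularities at spacing $2^{-m}$, each visible at that scale with amplitude $2^{-O(m^2)}$. For the lower bound we show that exponentially many of them can be adjusted independently.

The upper bound says that no polynomial of bounded degree does better. B\'ezout's theorem would suggest this if there were only $k=\sqrt{\log(1/\eps)}$ variables. The difficulty is that a singularity may come from a region of probability $\eps$, which a random $k$-dimensional slice will miss. We first show that each singularity is seen by many small $k$-dimensional spheres near some point. A Hodge-theoretic estimate then produces complex near-critical points on these spheres. From them we obtain a whole complex cone of near-critical points, of codimension $O(k)$. A random complex slice of dimension $O(k)$ does meet such a cone, and the singularities can be counted there.

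Section \ref{Prelim} collects our tools. Section \ref{Model} defines the model and treats the second chaos. Section \ref{Finite} proves two finite-dimensional estimates. Sections \ref{Upper} and \ref{Lower} contain the upper and lower bounds. Section \ref{Estim} returns to the AR(1) process.

\section{Preliminaries}\label{Prelim}

Unless stated otherwise, $c,C>0$ depend only on $d$ and may change from line to line. For complex vectors, $u\cdot v=\sum u_iv_i$, while $|u|$ is the Hermitian norm. Integrals over spheres use the uniform probability measure.
\medskip

\noindent$\bullet$ \textbf{Wiener chaos} (see \cite{NP}). Let $\cW_d$ be the sum of the chaoses of orders $0,\dots,d$. For $F\in\cW_d$ and $r\geq2$, hypercontractivity gives $\|F\|_r\leq(r-1)^{d/2}\|F\|_2$. Consequently
\begin{equation}\label{hyper}
\P(|F|>s\|F\|_2)\leq Ce^{-cs^{2/d}},\qquad \P(|F|\geq\tfrac12\|F\|_2)\geq\tfrac12\,9^{-d}.
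\end{equation}
If $X,X'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, and $g=\sum g_j$ is a chaos expansion, then Mehler's formula reads $\E g(X)g(X')=\sum_j\varrho^j\|g_j\|_2^2$.
\medskip

\noindent$\bullet$ \textbf{A cutoff function.} Fix an even $\chi:\R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, with $\|\chi^{(j)}\|_\infty\leq C^j(j!)^2$. For $f$ supported in $[-2,2]$, integration by parts shows that
\begin{equation}\label{gevrey}
\|f^{(j)}\|_\infty\leq AC^j(j!)^2\ \text{ for all }j\quad\Longrightarrow\quad|\hat f(t)|\leq C'Ae^{-c\sqrt{|t|}}.
\end{equation}
Put $\phi(t)=(\chi(t)-\chi(2t))/2\pi$, which is supported in $1/2\leq|t|\leq2$, and
\[
K_T(s)=\frac1{2\pi}\int\chi(t/T)e^{its}dt,\qquad \psi(s)=\int\phi(t)e^{its}dt,\qquad\psi_1(s)=\int|t|\phi(t)e^{its}dt.
\]
The functions $K_1,\psi,\psi_1$ are real, even, and bounded by $Ce^{-c\sqrt{|s|}}$.
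\medskip

\noindent$\bullet$ \textbf{Distances and translations.} We write $h^2=\int(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance, so that $h^2/2\leq d_{TV}\leq h$. By \cite{Ko}, every law in $\cL_d$ has a density $p$ satisfying the first of the following bounds; the second is a consequence:
\begin{equation}\label{shift}
\|p(\cdot+s)-p\|_1\leq C|s|^{1/d},\qquad\|p-p*K_T\|_1\leq CT^{-1/d}.
\end{equation}

\noindent$\bullet$ \textbf{Algebraic bounds.} By B\'ezout's inequality, the common zero set of complex polynomials of degrees at most $D_1,\dots,D_m$ has at most $\prod D_i$ irreducible components. In particular this bounds the number of nonsingular solutions of a square system. A subvariety of $\CC\mathbb P^N$ defined in degree at most $d$ has total Betti number at most $C^N$ \cite{Mi}.
\medskip

\noindent$\bullet$ \textbf{The Schwarz lemma of Hodge theory.} Let $X_y\subset\CC\mathbb P^N$ be a smooth holomorphic family of projective manifolds over a disc of radius $\varrho$. Their primitive middle cohomology groups form a polarized variation of Hodge structure, of rank $b$ say. The Hodge norm $\|\alpha\|_y$ of a class is the $L^2$ norm of its harmonic representative for the Fubini--Study metric. Holomorphic forms $\omega$ of top degree are harmonic and primitive, with $\|\omega\|^2=\int|\omega\wedge\bar\omega|$; see \cite{V}. For every nonzero flat section $\alpha$, at the center of the disc,
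\begin{equation}\label{schwarz}
\big|\nabla_y\log\|\alpha\|_y\big|\leq C_0\,b^{3/2}/\varrho,
\end{equation}
where $C_0$ is absolute. This is the basic estimate on the Higgs field $\theta$; see \cite{Si}, and \cite{SS} for explicit constants. We recall where the dependence on $b$ comes from. One has $\Delta\log|\theta|^2\geq c|[\theta,\theta^*]|^2/|\theta|^2$, and nilpotency gives $|[\theta,\theta^*]|\geq b^{-3/2}|\theta|^2$. Ahlfors' lemma then bounds $|\theta|$ by a multiple of $b^{3/2}/\varrho$, and the left side of (\ref{schwarz}) is at most a multiple of $|\theta|$.
\medskip

\noindent$\bullet$ \textbf{Two statistical tools.} Suppose we have $n$ independent observations. If a class of laws has a Hellinger $\eta$-net of cardinality $e^H$, the Le Cam--Birg\'e estimator \cite{B}, which takes values in the net, satisfies
\begin{equation}\label{birge}
\E h^2(\hat\mu,\mu)\leq C\big(\eta^2+(H+1)/n\big)
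\end{equation}
on the class. Conversely, let $\mu_s$, $s\in\{0,1\}^{\mathcal E}$, be laws such that $d_{TV}(\mu_s,\mu_{s'})\geq\alpha\,\#\{e:s_e\neq s'_e\}$, and such that $h^2(\mu_s,\mu_{s'})\leq1/n$ when $s,s'$ differ in one coordinate. By Assouad's lemma \cite{T}, every estimator has total-variation risk at least $c\alpha|\mathcal E|$ at some $\mu_s$.

\section{The model}\label{Model}

\subsection{Definition}

We consider the stationary solution of
\begin{equation}\label{AR}
Y_i=a_0+a_1Y_{i-1}+\zeta_i,\qquad|a_1|<1,
\end{equation}
where the $\zeta_i$ are independent copies of a centered, nonzero element of $\cW_d$. After standardization, the laws of both $\zeta_i$ and $Y_i$ lie in $\cL_d$. We write $\cC_q\subset\cL_q$ for the unit-variance laws in the $q$th chaos alone. Up to scale, the noise class of \cite{DEAV} is $\cC_2$.

For a class $\mathcal A$ of laws, the \emph{entropy} $H(\mathcal A,\eps)$ is the logarithm of the least number of total-variation balls of radius $\eps$ which cover $\mathcal A$. The \emph{minimax risk} for $n$ independent observations is
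\[
R_n(\mathcal A)=\inf_{\hat\mu}\sup_{\mu\in\mathcal A}\E\,d_{TV}(\hat\mu,\mu).
\]
By (\ref{birge}),
\begin{equation}\label{riskent}
R_n(\mathcal A)\leq Cn^{-1/2}\big(1+H(\mathcal A,1/n)\big)^{1/2}.
\end{equation}

\subsection{Second-chaos noise}

In the second chaos the characteristic function is explicit, and one can match power sums in the spirit of \cite{DP}.

\begin{proposition}\label{second}
For $\eps\leq1/2$ and $n\geq2$, we have $H(\cC_2,\eps)\leq C\log^3(1/\eps)$ and $R_n(\cC_2)\leq Cn^{-1/2}(\log n)^{3/2}$.
\end{proposition}

\begin{proof}
Put $L=\log(1/\eps)$, $T=\eps^{-2}$ and $\vartheta=\eps^{10}$. By (\ref{shift}), Fourier inversion on $[-1/\eps,1/\eps]$ and Chebyshev's inequality, two laws in $\cC_2$ are $C\eps$-close if their characteristic functions are $C\eps^4$-close on $[-2T,2T]$.

A law in $\cC_2$ is that of $\sum\sigma_j(Z_j^2-1)$, with $\sum\sigma_j^2=1/2$ and independent standard normal $Z_j$. The logarithm of its characteristic function is $-\sum_j[i\sigma_jt+\frac12\log(1-2i\sigma_jt)]$. The terms with $|\sigma_j|\leq\vartheta$ contribute $-t^2\sum_{|\sigma_j|\leq\vartheta}\sigma_j^2+O(\eps^4)$. The others, at most $\vartheta^{-2}$ in number, lie in $O(L)$ intervals $\pm(2^{-l-1},2^{-l}]$. On such an interval, with midpoint $b$, we have $|\sigma/b-1|\leq1/3$ and
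\[
\log(1-2i\sigma t)=\log(1-2ibt)-\sum_{r\geq1}\frac1r\Big(\frac{2ibt}{1-2ibt}\Big)^r\Big(\frac\sigma b-1\Big)^r.
\]
It therefore suffices to know, within $\vartheta$, the sum $\sum_{|\sigma_j|\leq\vartheta}\sigma_j^2$ and the sums $\sum(\sigma_j/b-1)^r$, $0\leq r\leq CL$, over each interval. These are $O(L^2)$ numbers bounded by $\vartheta^{-2}$. This gives the entropy bound, and (\ref{riskent}) gives the risk bound.
\end{proof}

\section{Two finite-dimensional estimates}\label{Finite}

The point of both estimates is their explicit dependence on the dimension.

\subsection{Smooth selection of approximate zeros}

The first estimate combines B\'ezout's inequality with a change of variables, as do Yomdin's quantitative Sard theorem \cite{Y} and Kane's strong anticoncentration \cite{Ka}. It needs no bound on the coefficients.

\begin{lemma}\label{select}
Let $f:\R^N\times\R^m\to\R^J$ be a polynomial map of degree at most $D$, with $|f(x,u)|\geq a|u|$ for some $a>0$. Let $\mu$ be the standard Gaussian measure on $\R^N$ or, if $N=1$, Lebesgue measure. For each $K>0$, the following holds for all $x$ outside a set of $\mu$-measure at most $C_D^mJN^D/K$.

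If $\min_u|f(x,u)|\leq1$, there is a smooth function $u(\cdot)$ near $x$ such that, for $0\leq j\leq D$, all partial derivatives of order $j$ of all components of $f(\cdot,u(\cdot))$ are bounded by $2K^j$ at $x$.
\end{lemma}

\begin{proof}
By the theorems of Sard and Fubini, there is $b\in\R^m$ with $|b|\leq a$ which is a regular value of $\nabla_u|f(x,\cdot)|^2$ for almost every $x$. Put $\Phi=\nabla_u|f|^2-b$, $\Delta=\det\partial_u\Phi$ and $\mathcal M=\{\Phi=0,\ \Delta\neq0\}$. Locally $\mathcal M$ is the graph of a smooth function $u(x)$.

Suppose $\min_u|f(x,u)|\leq1$. At a minimizer of $|f|^2-b\cdot u$ we have $|f|^2-|f|\leq2$, hence $|f|\leq2$. For almost every $x$ this minimizer lies on $\mathcal M$.

Let $g$ be a derivative of order $j<D$ of a component of $f$, taken along $\mathcal M$. By implicit differentiation, $g=Q/\Delta^{2j}$, where the numerator and denominator have degree at most $C_Dm$. Freeze all coordinates of $x$ except $x_i$, so that $\mathcal M$ becomes a curve. Its points with $g=s$ and $\partial_ig\neq0$ are nonsingular solutions of $\Phi=0$, $Q=s\Delta^{2j}$. There are at most $C_D^m$ of them, so on this curve
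\[
\int_{\{|g|\leq2K^j\}}|\partial_ig|\,|dx_i|\leq4K^jC_D^m.
\]
The points with $|g|\leq2K^j$ and $|\partial_ig|>2K^{j+1}$ thus project onto a set of $x_i$ of length at most $2C_D^m/K$. Integrate over the frozen coordinates and take the union over the at most $DJN^D$ pairs $(g,i)$. Outside this union the claim follows by induction on $j$.
\end{proof}

\subsection{Analytic continuation of the density on a sphere}

Let $S^k\subset\R^{k+1}$ be the unit sphere, and $\Sigma=\{u\in\CC^{k+1}:u\cdot u=1\}$ its complexification. For a polynomial $P$, write $\nabla^{\Sigma}P(u)=\nabla P(u)-(u\cdot\nabla P(u))u$, for all $u\in\CC^{k+1}$.

\begin{proposition}\label{continue}
Let $k,d\geq3$, and let $P$ be a real polynomial of degree at most $d$ on $\R^{k+1}$, with coefficients bounded by $M\geq k$. Assume that
\begin{equation}\label{nocrit}
|\nabla^\Sigma P(u)|\geq20\qquad\text{whenever }u\in\Sigma,\ |u|\leq2,\ |P(u)|\leq1.
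\end{equation}
Then the law of $P$ on $S^k$ has a density $p$ on $(-1,1)$ which extends holomorphically to the unit disc, and
\[
|p(y)|\leq\exp(C^k)\,M^{Ck}\qquad\text{for }|y|\leq1/4.
\]
\end{proposition}

The extension is obtained by moving the real level set along a gradient flow. A direct estimate of the volume of the moved cycle would be exponential in a power of $M$, which is too weak for us. We use (\ref{schwarz}) instead.

\begin{proof}
\emph{Step 1: a family of periods.} For $z=(u,w)\in\CC^{k+1}\times\CC^k$, put
\[
q_0=u\cdot u-1,\qquad q_j=w_j^2-1\quad(1\leq j\leq k),\qquad q_{k+1}=P(u)-y.
\]
Assign them the degrees $d_0=\dots=d_k=2$ and $d_{k+1}=d$. The variables $w$ serve only to ensure that $\sum d_j\geq2k+2$. Let $r=(r_j)$ be a tuple of complex polynomials with $\deg r_j\leq d_j$. The homogenized equations $q_j+r_j=0$ define $X_{y,r}\subset\CC\mathbb P^{2k+1}$. Where these equations are transverse, the affine part carries the Gelfand--Leray $(k-1)$-form $\omega_{y,r}=dz/\bigwedge_jd(q_j+r_j)$.

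For $u\in\Sigma$ with $|u|\leq2$, the differential of $P|_\Sigma$ has norm $\min_\lambda|\nabla P-\lambda u|\geq|\nabla^\Sigma P|/5$. So where (\ref{nocrit}) applies, the shortest tangent vector $V$ with $dP(V)=1$ has length at most $1/4$. For $|y|<1$, move $\{u\in S^k:P(u)=0\}$ by the time-one flow of $yV$, and set $w=(1,\dots,1)$. This gives a continuous family of cycles $\gamma_y\subset X_{y,0}$, on which $|u|\leq5/4$. For real $y$, $\gamma_y$ is the real level set. With the orientation given by $\omega_{y,0}$, the coarea formula yields $p(y)=c_k\int_{\gamma_y}\omega_{y,0}$, where $c_k=2^{k+1}/\mathrm{area}(S^k)\leq M^{Ck}$.

Along $\gamma_y$, the Jacobian of $(q_j)$ has all singular values at least $M^{-C}$, and nearby the second derivatives are at most $M^C$. By the implicit function theorem, there is $\tau=M^{-C'}$ with the following property. If the coefficients of $r$ are smaller than $\tau$, the nearest-point projection $\pi$ onto $X_{y,r}$ is defined on the $\tau$-neighborhood of $\gamma_y$. It is smooth, has derivative of norm at most $2$, takes values in the transverse part, and depends continuously on $(y,r)$. Put
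\[
\gamma_{y,r}=\pi(\gamma_y),\qquad p_r(y)=c_k\int_{\gamma_{y,r}}\omega_{y,r}.
\]
By Leray's residue formula, $p_r(y)$ is locally a constant times the integral of $dz/\prod(q_j+r_j)$ over a fixed cycle. It is therefore holomorphic in $(y,r)$, and $p_0$ extends $p$.

\emph{Step 2: the cycles over real $y$.} We claim that if $y$ is real and $X=X_{y,r}$ is smooth, then every closed $(k-1)$-form $\alpha$ on $X$ satisfies
\begin{equation}\label{cycle}
\Big|\int_{\gamma_{y,r}}\alpha\Big|\leq M^{Ck}\|\alpha\|_{L^2(X)}.
\end{equation}
For $\theta\in\CC^{2k+1}$ with $|\theta|<\tau$, the cycle $\pi(\gamma_y+\theta)$ is homotopic to $\gamma_{y,r}$. The left side is thus at most $2^k\int_{\gamma_y}|\alpha|(\pi(z+\theta))\,dz$. Average over $\theta$. The ball $\{|\theta|<\tau\}$ has volume at least $M^{-Ck}$, and in tubular coordinates its image under $\theta\mapsto\pi(z+\theta)$ has density at most $C^k$ with respect to the volume of $X$. By Crofton's formula, the real level set $\gamma_y$ has volume at most $d\cdot\mathrm{area}(S^{k-1})$. Near $\gamma_y$, the Euclidean and Fubini--Study metrics agree up to a factor $k^C$. Finally, $X$ has Fubini--Study volume at most $C^k$. The Cauchy--Schwarz inequality now gives (\ref{cycle}).

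\emph{Step 3: a random perturbation.} Give $r$ independent centered complex Gaussian coefficients of variance $\tau_1^2$, with $\tau_1=\tau M^{-C}$, and condition on all of them being smaller than $\tau$. This event has probability at least $1/2$. The conditioned law is invariant under $r\mapsto e^{i\vartheta}r$, so the mean value property gives
\begin{equation}\label{mean}
p_0(y)=\E\,p_r(y).
\end{equation}

By Bertini's theorem, almost surely the first $k+1$ equations are transverse, and the top-degree forms of all $k+2$ equations are transverse. Then $X_{y,r}$ is a smooth complete intersection unless $y$ is a critical value of $P+r_{k+1}$ on the affine manifold defined by the first $k+1$ equations. B\'ezout's inequality, applied to the Lagrange system, shows that there are at most $C^k$ such values. For all other $y$, the form $\omega_{y,r}$ is holomorphic on all of $X_{y,r}$ by adjunction, because $\sum d_j\geq2k+2$.

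To bound its norm, drop the conditioning at the cost of a factor $2$. The coarea formula in the constant terms of $r$ shows that $\E\int|\omega_{y,r}\wedge\bar\omega_{y,r}|$ is $2^{k-1}$ times the integral over $z$ of the density at $0$ of the Gaussian vector $(q_j(z)+r_j(z))_j$. Its coordinates are independent, with variances at least $\tau_1^2(1+|z|^2)^{d_j}/d!$. Hence
\begin{equation}\label{formnorm}
\E\|\omega_{y,r}\|^2\leq M^{Ck}\int_{\CC^{2k+1}}(1+|z|^2)^{-2k-2}dz\leq M^{C'k}.
\end{equation}

\emph{Step 4: transport along a circle.} Fix such an $r$, and let $I_r$ be the integral of $\|\omega_{y,r}\|^2$ over the unit disc. For a set of radii $R\in[1/2,3/4]$ of length at least $1/8$, the circle $|y|=R$ stays at distance $C^{-k}$ from all the critical values. Choose one for which $\oint\|\omega_{y,r}\|^2|dy|\leq8I_r$.

For $y$ on this circle, transport the class of $\omega_{y,r}$ flatly along the circle to the real point $R$. Let $\alpha$ be the harmonic representative there. The rank is at most $C^k$, so (\ref{schwarz}) gives $\|\alpha\|\leq\exp(C^k)\|\omega_{y,r}\|$. The cycles $\gamma_{y,r}$ vary continuously, so their class is flat and $p_r(y)=c_k\int_{\gamma_{R,r}}\alpha$. By (\ref{cycle}) and Cauchy's formula,
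\[
\sup_{|y|\leq1/4}|p_r(y)|\leq\exp(C^k)M^{Ck}\sqrt{I_r}.
\]
Take expectations and use (\ref{mean}) and (\ref{formnorm}).
\end{proof}

\section{Upper bound: chaos densities are rough in few places}\label{Upper}

The quantity $\E\psi((F-y)/\delta)$ measures the roughness of the law of $F$ at the point $y$ and the scale $\delta$.

\begin{theorem}\label{sparse}
Let $d\geq3$ and $F\in\cW_d$ with $\|F\|_2\leq1$. Let $k\geq k_0(d)$ be an integer, $\eps=e^{-k^2}$ and $\eps\leq\delta\leq1$. Then the set
\[
S=\big\{y\in\R:\ |\E\psi((F-y)/\delta)|>\eps\big\}
\]
has Lebesgue measure $|S|\leq e^{Ck}\delta$.
\end{theorem}

\begin{proof}
By Fatou's lemma we may assume that $F$ is a polynomial in finitely many variables. By Chebyshev's inequality, $S\subset[-C/\eps,C/\eps]$.

\emph{Step 1: reduction to $e^{O(k)}$ variables.} We use the random projection of \cite{GKR}. Let $G$ be a standard Gaussian matrix with $\nu=\lceil e^{10k}\rceil$ columns. For $y\in S$, put $g=\psi((F-y)/\delta)$ and $c_y(G)=\int_{S^{\nu-1}}g(G\theta)\,d\theta$.

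By Mehler's formula, the $j$th chaos component of $c_y$ has second moment $\|g_j\|_2^2\,\E(\theta\cdot\theta')^j$, where $\theta,\theta'$ are independent and uniform. The components of order above $2k$ thus have total second moment at most $C(2k/\nu)^k\leq C\eps^9$. The sum of the others has norm at least $|\E g|>\eps$. By (\ref{hyper}),
\[
\P(|c_y(G)|>\eps/4)\geq81^{-k}/3.
\]
Let $F_j$ be the chaos components of $F$, and set
\[
F_G(x)=\sum_{j\leq d}(|x|/\sqrt\nu)^jF_j(Gx/|x|),\qquad x\in\R^\nu.
\]
By parity, $F_G$ is a polynomial of degree at most $d$. It satisfies $F_G(\sqrt\nu\,\theta)=F(G\theta)$ and $\E\|F_G\|_2^2\leq C$. By Markov's inequality and Fubini's theorem, we can fix $G$ such that $\|F_G\|_2\leq1/\eps$ and the set $S'=\{y\in S:|c_y(G)|>\eps/4\}$ has measure at least $81^{-k}|S|/4$. The coefficients of $F_G$ are then at most $e^{Ck^2}$.

To return from the sphere to Gaussian space, put $N=\nu+1$ and
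\[
\tilde F(x,\lambda)=F_G(x)+\delta B\lambda(|x|^2-\nu),\qquad(x,\lambda)\in\R^N.
\]
Let $f_\nu$ be the $\chi^2_\nu$ density, and $\varphi_s(t)$ the average of $e^{it(F_G-y)/\delta}$ over $\{|x|^2=s\}$. Near $s=\nu$, the function $s\mapsto f_\nu(s)\varphi_s(t)$ is $e^{Ck^2}$-Lipschitz for $|t|\leq2$. Integrating in $\lambda$ first, we get
\begin{align*}
\E\psi_1((\tilde F-y)/\delta)&=\int|t|\phi(t)\int_0^\infty e^{-t^2B^2(s-\nu)^2/2}f_\nu(s)\varphi_s(t)\,ds\,dt\\
&=\frac{\sqrt{2\pi}}B\Big(f_\nu(\nu)c_y(G)+O\big(e^{Ck^2}/B\big)\Big).
\end{align*}
Now $f_\nu(\nu)\geq c/\sqrt\nu$. Take $B=e^{C'k^2}$ with $C'$ large. Then $\tilde F$ has degree at most $d$ and coefficients at most $e^{Ck^2}$, and
\begin{equation}\label{reduced}
|\E\psi_1((\tilde F-y)/\delta)|\geq\eps_1:=e^{-C_1k^2}\qquad\text{for all }y\in S'.
\end{equation}
It remains to prove that $|S'|\leq e^{Ck}\delta$. In Steps 2 to 4 we fix $y\in S'$.

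\emph{Step 2: many small spheres see $y$.} Now let $g=\psi_1((\tilde F-y)/\delta)$ and $s(\tau)=\sum_j(1-\tau)^j\|g_j\|_2^2$. On $[0,1]$ we have $\eps_1^2\leq s\leq C$. Choose $\tau\in[0,1]$ maximizing $\tau^{k/4}s(\tau)$. Then
\[
\tau\geq e^{-Ck},\qquad s(\beta\tau)\leq\beta^{-k/4}s(\tau)\quad(0<\beta\leq1).
\]
Put $\sigma=\sqrt{\tau/2}$. Let $X_0,X_1\in\R^N$ and $\Gamma\in\R^{N\times(k+1)}$ be independent and standard Gaussian, and set
\[
A=\int_{S^k}g\big(\sqrt{1-\tau}\,X_0+\sigma(X_1+\Gamma u)\big)\,du,\qquad\bar A=\E[A\,|\,X_0].
\]
The points indexed by $u$ and $u'$ have correlation $1-\beta\tau$, where $\beta=(1-u\cdot u')/2$ has the $\mathrm{Beta}(k/2,k/2)$ law. Hence
\[
\E\bar A^2=s(\tau),\qquad\E A^2=\E s(\beta\tau)\leq\E[\beta^{-k/4}]\,s(\tau)\leq C_2^ks(\tau).
\]
Since $\P(|X_0|>N)\leq e^{-cN^2}$, it follows that there is a value of $X_0$ with
\[
|X_0|\leq N,\qquad\bar A^2\geq\tfrac14\eps_1^2+\tfrac14C_2^{-k}\,\E[A^2|X_0].
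\]
Given this value, the Paley--Zygmund inequality shows that $|A|\geq\eps_1/4$ with probability at least $C_2^{-k}/16$. Put $b=\sqrt{1-\tau}\,X_0$ and
\[
P_x(u)=\tilde F(b+\sigma(x+\Gamma u)).
\]
By Fubini's theorem we can fix $\Gamma$ with $\|\Gamma\|\leq N$, and a set $\Omega\subset\{|x|\leq N\}$ of Gaussian measure at least $e^{-Ck}$, such that
\begin{equation}\label{seen}
\Big|\int_{S^k}\psi_1((P_x(u)-y)/\delta)\,du\Big|\geq\eps_1/4\qquad\text{for all }x\in\Omega.
\end{equation}

\emph{Step 3: complex near-critical points.} Let $\Lambda=e^{C_3k}$ and $\rho=\Lambda\delta$. We claim that, if $C_3$ is large, then for each $x\in\Omega$ there is $u$ with
\begin{equation}\label{nearcrit}
u\in\Sigma,\qquad|u|\leq2,\qquad|P_x(u)-y|\leq\rho,\qquad|\nabla^\Sigma P_x(u)|\leq20\rho.
\end{equation}
Otherwise Proposition \ref{continue} applies to $P=(P_x-y)/\rho$, with $M=e^{Ck^2}$. The integral in (\ref{seen}) then equals
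\[
\int\psi_1(\Lambda s)\chi(16s)p(s)\,ds+O\big(e^{-c\sqrt\Lambda}\big).
\]
By Cauchy's estimates, (\ref{gevrey}) applies to $\chi(16s)p(s)$. The spectrum of $\psi_1(\Lambda\,\cdot)$ lies in $|t|\geq\Lambda/2$. So the whole expression is at most $\exp(C^k+Ck^3-c\sqrt\Lambda)$, with constants independent of $C_3$. For large $C_3$ this contradicts (\ref{seen}).

\emph{Step 4: a cone of near-critical points.} Apply Lemma \ref{select}, with $u\in\CC^{k+1}=\R^{2k+2}$ and $D=d+1$, to the real and imaginary parts of
\[
f(x,u)=\tfrac1{30}\big(u,\ (P_x(u)-y)/\rho,\ \nabla^\Sigma P_x(u)/\rho,\ B'(u\cdot u-1)\big),
\]
where $B'$ is as large as we please. By (\ref{nearcrit}), $\min_u|f|\leq1$ on $\Omega$. For a suitable $K=e^{Ck}$, independent of $B'$, the exceptional set cannot contain $\Omega$. We obtain $x\in\Omega$ and a function $u(\cdot)$ such that all derivatives of $f(\cdot,u(\cdot))$ up to order $d+1$ are at most $e^{Ck}$ at $x$.

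Put $z(x)=b+\sigma(x+\Gamma u(x))$. The chain rule gives
\[
\sigma\,(\partial_i\tilde F)(z(x))=\partial_i\big[\tilde F(z(x))\big]-\partial_iu\cdot\nabla^\Sigma P_x(u)-\tfrac12\big(u\cdot\nabla P_x(u)\big)\,\partial_i(u\cdot u).
\]
Up to order $d$, the derivatives of the first two terms on the right are at most $e^{Ck}\delta$. Those of the third are at most $e^{Ck^2}/B'\leq\delta$. Put $V=(\tilde F-y,\nabla\tilde F)$. We have shown that all derivatives of $V(z(\cdot))$ of orders $0,\dots,d$ are at most $e^{Ck}\delta$ at $x$.

We now discard the Taylor coefficients of $u$, a device related to the local decompositions of Cohen and Moshkovitz \cite{CM}. Let $U(v)$ be the Taylor polynomial of degree $d$ of $u(x+v)-u(x)$, and put $z_y=z(x)$. The polynomial $v\mapsto V(z_y+\sigma v+\sigma\Gamma U(v))$ agrees with $V(z(x+v))$ to order $d$. Its coefficients of degree at most $d$ are therefore at most $e^{Ck}\delta$.

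Let $Z_y\subset\CC^N$ be the cone on which all homogeneous components of $U$ vanish. It is defined by $r=d(k+1)$ homogeneous equations. For $v\in Z_y$ we have $U(tv)=0$ for all $t$, and $t\mapsto V(z_y+\sigma tv)$ has degree at most $d$. So only the coefficients just bounded contribute. Since $\sigma\geq e^{-Ck}$, we conclude that
\begin{equation}\label{cone}
|z_y|\leq e^{Ck},\qquad|\tilde F(z_y+v)-y|+|\nabla\tilde F(z_y+v)|\leq e^{Ck}\delta\,(1+|v|)^d\quad\text{for all }v\in Z_y.
\end{equation}

\emph{Step 5: one slice meets half of the cones.} Choose $R=e^{Ck}$ such that $|z_y|\leq R/100$ for all $y\in S'$. Let $W_0\in\CC^N$ and $W\in\CC^{N\times r}$ be independent and standard complex Gaussian, and put
\[
Q(w)=\tilde F\big(R(W_0+Ww)\big),\qquad w\in\CC^r.
\]
A system of $r$ homogeneous equations in $r+1$ complex unknowns has a nonzero solution. So there is a unit vector $(\theta_0,\theta)\in\CC\times\CC^r$ with $\theta_0W_0+W\theta\in Z_y$. Multiplying the matrix $(W_0,W)$ on the right by an independent Haar unitary preserves its law and makes this vector uniform. For a uniform vector,
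\[
\P\Big(|\theta_0|^2\geq\frac1{4(r+1)}\Big)=\Big(1-\frac1{4(r+1)}\Big)^r\geq\frac34.
\]
Thus, with probability at least $3/4$, we have $W_0+Ww\in Z_y$ for some $|w|\leq R':=2\sqrt{r+1}$.

Replacing $W_0$ by $W_0-z_y/R$ changes its law by less than $1/10$ in total variation. Also $|W_0|,\|W\|\leq N$ with probability at least $9/10$. By (\ref{cone}), with probability at least $1/2$ there is $w$ with
\begin{equation}\label{slice}
|w|\leq R',\qquad|Q(w)-y|\leq\eta,\qquad|\nabla Q(w)|\leq\eta,\qquad\text{where }\eta=e^{Ck}\delta.
\end{equation}
By Fubini's theorem, we can fix $Q$ such that (\ref{slice}) is solvable for a set $S''$ of values $y$ with $|S''|\geq|S'|/2$.

\emph{Step 6: counting in the slice.} Apply Lemma \ref{select}, with Lebesgue measure in the variable $y$, to
\[
f(y,w)=\tfrac12\big(w/R',\ (Q(w)-y)/\eta,\ \nabla Q(w)/\eta\big).
\]
At each $y\in S''$ outside a set of length $C^r/K$, it provides a function $w(\cdot)$ with
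\[
1\leq\Big|\frac d{dy}\big(Q(w(y))-y\big)\Big|+|\nabla Q(w(y))|\,|w'(y)|\leq C_4r^2\eta K.
\]
For $K=(2C_4r^2\eta)^{-1}$ this is impossible. Hence $|S''|\leq2C_4r^2C^r\eta\leq e^{Ck}\delta$, as required.
\end{proof}

\begin{theorem}\label{pieces}
Let $d\geq3$, $\eps\leq\eps_0(d)$ and $L=\log(1/\eps)$. The density of every law in $\cL_d$ is within $\eps$ in $L^1$ of a piecewise polynomial with at most $e^{C\sqrt L}$ pieces, each of degree at most $CL$. Moreover $H(\cL_d,\eps)\leq e^{C\sqrt L}$.
\end{theorem}

\begin{proof}
It suffices to obtain accuracy $C\eps$. Let $F$ have density $p$. By (\ref{hyper}) we may work on $[-R,R]$, with $R=\lceil CL^{d/2}\rceil$. Choose $J$ with $\eps^{-d}\leq2^J<2\eps^{-d}$. By (\ref{shift}), $p$ is within $C\eps$ of
\[
p*K_{2^J}=p*K_1+\sum_{j=1}^J2^jg_j,\qquad g_j(y)=\E\psi(2^j(F-y)).
\]
Let $\ell=\lceil L\rceil$. Since $\|g_j^{(l)}\|_\infty\leq C2^{l(j+1)}$, on each dyadic interval of length $2^{-j}$ the function $g_j$ is within $C/\ell!$ of its Taylor polynomial of degree $\ell$. This error is smaller than any fixed power of $\eps$. The same holds for $p*K_1$ on unit intervals.

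Call a dyadic interval of length $2^{-j}$ \emph{active} if $\sup|g_j|\geq\eps^{d+2}$ on it. By the Remez inequality, a polynomial of degree $\ell$ is at least $8^{-\ell}$ times its maximum modulus on half of an interval. So $|g_j|>\eps^{d+5}$ on half of each active interval. Theorem \ref{sparse}, with $k=\lceil\sqrt{(d+5)L}\,\rceil$, shows that there are at most $e^{C\sqrt L}$ active intervals for each $j$.

Replace $g_j$ by its Taylor polynomials on active intervals and by zero elsewhere. Replace $p*K_1$ by its Taylor polynomials. The additional $L^1$ error on $[-R,R]$ is at most $CR2^J\eps^{d+2}\leq C\eps$, which proves the first claim.

The breakpoints belong to a fixed grid of $e^{CL}$ points. The approximants therefore lie in at most $\exp(CLe^{C\sqrt L})$ linear spaces, each of dimension at most $CLe^{C\sqrt L}$. The ball of radius $2$ in a normed space of dimension $D$ has an $\eps$-net of size $(5/\eps)^D$. The entropy bound follows.
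\end{proof}

\section{Lower bound in the third chaos}\label{Lower}

\begin{proposition}\label{lower}
There is an absolute $c>0$ such that $R_n(\cC_3)\geq n^{-1/2}e^{c\sqrt{\log n}}$ for all large $n$.
\end{proposition}

The cubic $g$ below is a finite version of Kupka's counterexample to Sard's theorem \cite{Ku}. Spectra with matching moments built from Chebyshev polynomials are a known tool; see for instance \cite{KV}.

\begin{proof}
\emph{Step 1: the construction.} Let $m$ be large and $\gamma\in[0.6,0.8]$. Put
\[
k=100m,\qquad\sigma=2^{-1.02m},\qquad\eta=2^{-\gamma m}\sigma.
\]
All estimates below are uniform in $\gamma$. A greedy choice gives $\mathcal E\subset\{-1,1\}^m$ with $|\mathcal E|\geq2^{0.9m}$ and $|e\cdot e'|\leq0.98m$ for distinct $e,e'\in\mathcal E$. For $x\in\R^m$, put
\[
g(x)=\sum_{j=1}^m2^{-j}\,\frac{3x_j-x_j^3}2,\qquad v(x)=\sum_{j=1}^m(x_j^2-1)^2,\qquad\ell_e(x)=\frac{e\cdot x}m.
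\]
The vertices of the cube are critical points of $g$, and their values are $2^{1-m}$-separated.

For $s\in\{0,1\}$, let $c_l^s=\cos((2l+s)\pi/k)$, and let $\xi^s=\sum_{l=1}^kc_l^s(Z_l^2-1)$, with characteristic function $\varphi^s$. The Chebyshev polynomial satisfies $T_k(y)-(-1)^s=2^{k-1}\prod_l(y-c_l^s)$, and $\sum_lc_l^s=0$. Hence $\varphi^1(b)^{-2}-\varphi^0(b)^{-2}=4b^k$. Since $\varphi^s(b)=1+O(kb^2)$, we get, for small $kb^2$,
\begin{equation}\label{cheb}
\varphi^0(b)-\varphi^1(b)=2b^k\big(1+O(kb^2)\big).
\end{equation}
In particular $\xi^0$ and $\xi^1$ share their first $k-1$ moments.

Take standard Gaussian $x,\lambda\in\R^m$ and $Z\in\R$, and copies $\xi_e^s$ of $\xi^s$, all independent. For $s\in\{0,1\}^{\mathcal E}$, let $p_s$ be the density of
\[
F_s=g(x)+\sum_j\lambda_j(x_j^2-1)+\sigma Z+\eta\sum_{e\in\mathcal E}\ell_e(x)\,\xi_e^{s_e}.
\]
The variance of $F_s$ does not depend on $s$, and all terms except $\sigma Z$ lie in the third chaos. The variable $Z$ is a total-variation limit of normalized sums of independent copies of $Z^3-3Z$. So it suffices to bound from below the risk for the finite family $(p_s)$.

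Call a quantity \emph{negligible} if it is $O(e^{-cm^4})$. Given $x$, the second and third terms of $F_s$ add up to a centered normal variable of variance $\sigma^2+v(x)$. The event $|x|_\infty>m^2$ is negligible. Off this event, the last term has conditional $L^2$ norm at most $2^{-m/20}\sigma$, so it exceeds $\sigma$ with negligible probability. For $|x|_\infty\leq m^2$ and $|t|\leq T:=m^2/\sigma$, we have $\sum_ek(t\eta\ell_e)^2=o(1)$. Telescoping and (\ref{cheb}) give
\begin{equation}\label{diff}
\E\big[e^{itF_s}-e^{itF_{s'}}\,\big|\,x\big]=2(t\eta)^ke^{itg(x)-t^2(\sigma^2+v(x))/2}\sum_e(s'_e-s_e)\,\ell_e(x)^k(1+o(1)),
\end{equation}
where the $o(1)$ may depend on $e$ but is uniformly small. Finally, set
\[
c_0=\tfrac12\exp(-\tfrac12),\qquad t_0=\sqrt{k-m}/\sigma,\qquad a=\eta^kc_0^m\,t_0^{k-m}e^{-\sigma^2t_0^2/2}.
\]
Then $t_0$ maximizes $t^{k-m}e^{-\sigma^2t^2/2}$, and
\begin{equation}\label{sizea}
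\log_2a=-(100\gamma+1.02)m^2+O(m\log m).
\end{equation}

\emph{Step 2: neighbors are close.} Suppose $s,s'$ differ only at $e$. Since $|\ell|^k\leq e^{k(\ell-1)}+e^{k(-\ell-1)}$,
\[
\E\big[\ell_e^k\,e^{-t^2v/2}\big]\leq2\Big(\E\,e^{100(x_1-1)-t^2(x_1^2-1)^2/2}\Big)^m.
\]
By Laplace's method, the last expectation is asymptotic to $c_0(1+\exp(-200))/|t|$. It is thus at most $2^{0.01}c_0/|t|$ when $|t|$ exceeds an absolute constant $t_1$. By (\ref{diff}), $|\hat p_s(t)-\hat p_{s'}(t)|\leq C2^{0.01m}a$ for $t_1\leq|t|\leq T$. For $|t|\leq t_1$ the difference is at most $(C\eta)^k\leq a$. Frequencies above $T$ contribute negligibly because of the term $\sigma Z$. Therefore
\begin{equation}\label{L2}
\|p_s-p_{s'}\|_2^2\leq CT\,2^{0.02m}a^2.
\end{equation}

To treat $|y|>3$, condition on $x$. If $v(x)\leq m^{-4}$, then $|g(x)|\leq1$, and $|F_s|>3$ has negligible probability. Suppose instead that $v(x)>m^{-4}$ and $|x|_\infty\leq m^2$. Let $\mathfrak n$ be the centered normal density of variance $\sigma^2+v(x)$. By Taylor's formula and the matching moments, the two conditional densities are at $L^1$ distance at most
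\[
\frac{\|\mathfrak n^{(k)}\|_1}{k!}\,|\eta\ell_e(x)|^k\big(\E|\xi^0|^k+\E|\xi^1|^k\big)\leq(\eta m^7)^k.
\]
By (\ref{sizea}) and $\gamma\leq0.8$, this is $o(a^2)$. Thus $\int_{|y|>3}|p_s-p_{s'}|\leq a^2$.

On $[-3,3]$ we have $p_s\geq c/\sqrt m$, since $m\leq v(x)\leq3m$ and $|g(x)|\leq10$ with probability at least $1/2$. Together with (\ref{L2}), this gives
\begin{equation}\label{close}
h^2(p_s,p_{s'})\leq2^{1.05m}a^2.
\end{equation}

\emph{Step 3: separation.} Put $\varpi=2^{-1.01m}$ and
\[
u_e(y)=\exp\big(it_0(y-g(e))-(y-g(e))^2/2\varpi^2\big).
\]
Then $\sum_e|u_e|\leq2$. Also $u_e(y)$ is the mean of $\exp(it(y-g(e)))$ for $t\sim\mathcal N(t_0,\varpi^{-2})$, and we may restrict to $|t-t_0|\leq m^2/\varpi$ at negligible cost. For a vertex $f$ of the cube, let $U_f=\{|x-f|_\infty\leq m^2\sigma\}$. Let $s,s'$ be arbitrary with $s_e\neq s'_e$. We split $\E u_e(F_s)-\E u_e(F_{s'})$ according to $x$.
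\begin{itemize}
\item If $x$ lies in no $U_f$, then $t^2v(x)\geq m^4$. The contribution is negligible.
\item If $x\in U_f$ with $f\neq e$, then $F_s$ and $F_{s'}$ are within $m^5\sigma$ of $g(f)$, except with negligible probability. There $u_e$ is negligible.
\item If $x\in U_e$, then $\ell_e(x)^k=1+o(1)$, while $\sum_{e'\neq e}\ell_{e'}(x)^k\leq2^m0.99^{k}=o(1)$. Moreover $t(g(x)-g(e))=o(1)$, and $t/t_0-1$ is exponentially small in $m$. By (\ref{diff}), the contribution has modulus
\[
(2+o(1))(t_0\eta)^ke^{-\sigma^2t_0^2/2}\,\E\big[e^{-t_0^2v/2};U_e\big].
\]
By Laplace's method, the last expectation is at least $(2^{-0.01}c_0/t_0)^m$.
\end{itemize}
Hence $|\E u_e(F_s)-\E u_e(F_{s'})|\geq2^{-0.01m}a$. Summing over $e$,
\begin{equation}\label{far}
\|p_s-p_{s'}\|_1\geq\tfrac12\,2^{-0.01m}a\ \#\{e:s_e\neq s'_e\}.
\end{equation}

\emph{Step 4: conclusion.} By (\ref{sizea}), as $\gamma$ varies, $-\log_2(2^{1.05m}a^2)$ covers $[123m^2,161m^2]$. For every large $n$ we can thus choose $\gamma$, and $m$ of order $\sqrt{\log n}$, with $2^{1.05m}a^2=1/n$. By (\ref{close}), (\ref{far}) and Assouad's lemma, the risk is at least
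\[
c\,2^{0.89m}a=c\,2^{0.365m}n^{-1/2}.\qedhere
\]
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
For each $d\geq3$ there are $c,C>0$ such that, for all small $\eps$ and all large $n$,
\begin{gather*}
e^{c\sqrt{\log(1/\eps)}}\leq H(\cC_3,\eps)\leq H(\cL_d,\eps)\leq e^{C\sqrt{\log(1/\eps)}},\\
n^{-1/2}e^{c\sqrt{\log n}}\leq R_n(\cC_3)\leq R_n(\cL_d)\leq n^{-1/2}e^{C\sqrt{\log n}}.
\end{gather*}
\end{theorem}

\begin{proof}
Theorem \ref{pieces} and (\ref{riskent}) give the upper bounds. Proposition \ref{lower} gives the lower bound on the risk. Combined with (\ref{riskent}) for $n=\lfloor1/\eps\rfloor$, it gives the lower bound on the entropy.
\end{proof}

\begin{remark}
The constants $c$ and $C$ are not claimed to match. Our results concern real-valued variables. For a single chaos $\cC_q$ with $q\geq4$, we have proved only the upper bounds. On the computational side, Theorem \ref{pieces} is the kind of approximation required by the nearly linear-time piecewise polynomial estimator of \cite{ADLS}.
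\end{remark}

\section{Application: calibration and estimation of the mean-reversion parameter}\label{Estim}

Fix $d\geq2$ and $B>1$. Let $\mathcal P$ be the set of stationary processes (\ref{AR}) with
\[
|a_0|\leq B,\qquad|a_1|\leq1-1/B,\qquad1/B\leq\E\zeta_1^2\leq B.
\]
Constants may now depend on $B$. The law $\mathsf P$ of $(Y_0,Y_1)$ determines the process. We write $\mathsf w(s)$ for the squared Hellinger distance between the laws of $\zeta_1$ and $\zeta_1+s$.

\begin{theorem}\label{ARthm}
There are estimators $\hat{\mathsf P}$ and $\hat a_1$, based on $Y_1,\dots,Y_n$ and depending only on $d$ and $B$, with the following properties for all large $n$ and all processes in $\mathcal P$. With $\rho_n=n^{-1}e^{C\sqrt{\log n}}$,
\[
\E h^2(\hat{\mathsf P},\mathsf P)\leq\rho_n.
\]
If $\mathsf w(s)\geq\kappa\min(|s|^\alpha,1)$ for all $s$, with $\kappa>0$ and $0<\alpha\leq2$, then
\[
\E|\hat a_1-a_1|^\alpha\leq C\rho_n/\kappa.
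\]
If the noise is known to lie in the second chaos, there are estimators with the same properties for $\rho_n=Cn^{-1}(\log n)^4$.
\end{theorem}

\begin{proof}
The law $\mathsf P$ is determined by $a_1$, the law $\pi$ of $Y_0$, and the law $\nu$ of $a_0+\zeta_1$. By (\ref{shift}),
\[
d_{TV}(\mathsf P,\mathsf P')\leq d_{TV}(\pi,\pi')+d_{TV}(\nu,\nu')+C|a_1-a_1'|^{1/d}.
\]
Both $\pi$ and $\nu$ are affine images of laws in $\cL_d$, with location bounded and scale bounded above and below. For such variables, smoothing with $K_T$ gives $d_{TV}(F,F')\leq C(T^{-1/d}+T\,\E|F-F'|)$. Location and scale can therefore be discretized with a mesh which is a power of $\eps$. The entropy of the class of laws $\mathsf P$ is thus at most $2H(\cL_d,c\eps)+C\log(1/\eps)$. For second-chaos noise, $\cC_2$ replaces $\cL_d$.

Changing $Y_0$ by $s$ shifts $Y_j$ by $a_1^js$, and $\zeta_j$ is an independent summand of $Y_j$. By (\ref{shift}), the conditional law of $Y_j$ given $Y_0$ is at expected total-variation distance at most $C|a_1|^{j/d}$ from $\pi$. Take $j=\lceil C\log n\rceil$. By the Markov property, the pairs $(Y_{ij},Y_{ij+1})$, $1\leq i\leq(n-1)/j$, are then jointly within $1/n$ of an independent sample from $\mathsf P$. Apply (\ref{birge}) to these pairs, with a total-variation $(1/n)$-net chosen inside the model. Theorem \ref{pieces} and Proposition \ref{second} give the stated bounds on $\E h^2(\hat{\mathsf P},\mathsf P)$.

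Let $\hat a_1$, $\hat\pi$ and $\hat Q_y$ be the coefficient, marginal and transition kernel of the selected model. Let $Q_y$ be the true kernel. By the triangle inequality,
\[
\Big(\int h^2(Q_y,\hat Q_y)\,\pi(dy)\Big)^{1/2}\leq h(\mathsf P,\hat{\mathsf P})+h(\hat\pi,\pi)\leq2h(\mathsf P,\hat{\mathsf P}).
\]
Put $\Delta=a_1-\hat a_1$. After translation by $-\hat a_1y$, the kernel $Q_y$ becomes the law of $a_0+\Delta y+\zeta_1$, while $\hat Q_y$ becomes a law which does not depend on $y$. Hence
\[
\mathsf w(\Delta(y-y'))\leq2h^2(Q_y,\hat Q_y)+2h^2(Q_{y'},\hat Q_{y'}).
\]
Integrating gives $\iint\mathsf w(\Delta(y-y'))\,\pi(dy)\pi(dy')\leq16h^2(\mathsf P,\hat{\mathsf P})$. By (\ref{hyper}), $|y-y'|\geq c$ on a set of $\pi\otimes\pi$-measure at least $c$. Since $|\Delta|\leq2$, the double integral is at least $c\kappa|\Delta|^\alpha$, which completes the proof.
\end{proof}

\begin{remark}
For chi-squared noise with one degree of freedom, the mass near the endpoint of the support gives $\alpha=1/2$. The second-chaos estimator then has error $O_{\P}(n^{-2}\log^8n)$. For exponential noise $\alpha=1$, and the error is $O_{\P}(n^{-1}\log^4n)$. Up to logarithms, these are the rates obtained by Davis and McCormick \cite{DM} with an estimator designed for positive innovations. Here a single estimator attains them without knowing which second-chaos law drives the process. By comparison, the moment estimator of $|a_1|$ in \cite{DEAV}, for chi-squared noise of known scale, converges at rate $n^{-1/2}$. That estimator is explicit, whereas we make no claim about the cost of computing $\hat a_1$.
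\end{remark}

\end{document}
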